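\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[capitalize]{cleveref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\y}{\vec{y}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Lr}{L_{\mathrm{ridge}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\title{Ridge Regression is Asymptotically the Optimal In-Context Learner of Nonlinear Targets with Unlimited Layers of Linear Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mhm} proved that the best one-layer linear transformer runs one step of gradient descent (GD) on linear least squares, even when the responses come from a rotation-invariant family of nonlinear functions. They asked what multi-layer transformers do on such data. We determine how much unlimited depth, width and heads can gain. First, we prove a lower bound for every such family with label noise and moderate tails. With $n$ examples in dimension $d$, no linear transformer improves by more than $\Ot(1/(n+d))$ on ridge regression that counts the nonlinear part of the target as noise. The reason is that the Gram matrix of the prompt is within $\mathrm{polylog}(n)$ KL divergence of that of a linear Gaussian model, in every dimension. Next, we show that the bound is attained and that its error term is optimal up to logarithms. We also find the optimal loss when an arbitrary nonlinear readout is added. Finally, we show that label noise is necessary: without it, an arbitrarily small change to the target lets a linear transformer beat ridge regression by a constant.
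\end{abstract}

\section{Introduction}

Transformers can learn a regression task from the examples in their prompt \citep{garg,akyurek}, and linear self-attention is the standard model in which to ask what algorithm they use. For one layer and isotropic Gaussian covariates, the pre-training loss is minimized by one step of GD \citep{oswald,ahn,zhang,mhm}. \citet{mhm} go on to show that the answer is the same for any family of \emph{nonlinear} targets that is invariant under rotations and negation. The family affects only the learning rate. They leave the multi-layer case open.

At any depth, the prediction of a linear transformer is linear in the query. The most it can do is therefore to estimate the best linear approximation of the target. The question is how accurately it can do so. The nonlinear part of the target is a deterministic function of the covariates, and a learner that knows the family can exploit it. For instance, if $y=g(\theta^\top x)$ plus small noise and $g$ is invertible, then undoing $g$ can give a far better estimate than ridge regression. A transformer with $\ell$ layers computes polynomials of degree $3^\ell$ in the prompt, so one might expect it to do something similar. We show that it cannot.

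\textbf{Contributions.} In \Cref{sec:main} we prove that no linear transformer beats suitably tuned ridge regression by more than $\Ot(1/(n+d))$. Moreover, any transformer that matches the loss of ridge regression must make nearly the same predictions. The result holds for all $n$ and $d\ge3$, and it needs neither smoothness nor low-dimensional structure. Its core is a comparison that holds for each individual target: after the $n$ examples are mixed by a random orthogonal matrix, they are within $\mathrm{polylog}(n)$ KL divergence of linear Gaussian data. Before mixing, this divergence is of order $n$.

In \Cref{sec:tight} we show that the error term is optimal up to logarithms, and we compute the limiting optimal loss when $n/d$ converges. If a fixed fraction $\rho$ of $\E y^2$ is linear, then depth improves the variance explained by one step of GD by a factor of at most $2/(1+\sqrt{1-\rho})$, and this factor is attained. In \Cref{sec:readout} we extend the lower bound to an arbitrary nonlinear readout. In \Cref{sec:noiseless} we construct noiseless targets for which it fails.

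\textbf{Related Works.} The strongest earlier lower bound that we know for arbitrary depth is due to \citet{sun}: the loss is at least that of the best affine predictor. (Their tokens also contain a constant coordinate.) That bound does not depend on $n$ and allows the estimation error to be zero. We determine this error. \citet{letey} derive an equivalence between nonlinearity and noise for a single reduced attention layer and single-index targets, including the effect of finite pre-training data, which we do not study. \citet{gu} study one layer with a nonlinear readout on single-index targets. For linear targets, \citet{bai} and \citet{vlad} show that deep transformers can adapt to the noise level. Our matching construction uses the same idea.

It is classical that least squares and its penalized versions treat a nonlinear link as noise \citep{brillinger,thrampoulidis}. Those results analyze particular estimators, whereas ours covers every function of the Gram matrix. For wide random networks, even the full data can be equivalent to linear data \citep{cui,camilli}. This is false for general targets, as the example above shows. For linear targets, \citet{dicker} proved that ridge regression is asymptotically minimax over spheres.

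Our proof borrows a scheme from the Wasserstein central limit theorem of \citet{zhai}: replace one summand at a time, and bound each step by Talagrand's inequality and a $\chi^2$ computation. We apply it to randomly mixed examples and transport only the labels, which removes all dependence on $d$.

\section{Setup}\label{sec:setup}

\textbf{Data Distribution.} Let $d\ge3$. A target $f:\R^d\to\R$ is drawn once per prompt. The covariates $x_1,\dots,x_{n+1}$ are i.i.d.\ $\N(0,I_d)$, and $y_i=f(x_i)+\epsilon_i$ with independent $\epsilon_i\sim\N(0,\sigma^2)$. As in \citet{mhm}, we take $\sigma>0$, except in \Cref{sec:noiseless}.

\begin{assumption}\label{as}
(1) For each $R\in SO(d)$, the function $f\circ R$ has the same law as $f$. (2) There are constants $K,k$ such that $(\E_{f,x}|f(x)|^p)^{1/p}\le Kp^k$ for all $p\ge2$.
\end{assumption}

Compared with \citet{mhm}, we drop symmetry under negation and add a tail condition. The assumption holds for a random rotation of any bounded function, or of any normalized polynomial of bounded degree. It also holds for ReLU networks of bounded depth and arbitrary widths with independent $\N(0,1/\text{fan-in})$ weights.

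Let $X\in\R^{n\times d}$ and $\y\in\R^n$ contain the first $n$ examples. The tokens are $v_i=(x_i,y_i)$ for $i\le n$ and $v_{n+1}=(x_{n+1},0)$. We write
\[
S=X^\top X,\qquad b=X^\top\y,\qquad G=\sum_{i=1}^nv_iv_i^\top=\begin{pmatrix}S&b\\b^\top&\|\y\|^2\end{pmatrix}.
\]

\textbf{Multi-Layer Transformer with Linear Self-Attention.} We use the model of \citet{oswald} and \citet{ahn}, with any depth, width and number of heads. The state $z_i$ starts as $v_i$ padded with zeros. Each layer has its own weights and performs the update
\[
z_i\leftarrow z_i+\sum_{\text{heads}}\ \sum_{j=1}^n(W_Vz_j)(z_j^\top W_K^\top W_Qz_i),\qquad i=1,\dots,n+1.
\]
The prediction is a linear function of the final $z_{n+1}$. Every token attends to all $n$ examples. For one layer this gives the same prediction as the causal mask of \citet{mhm}; our results do not cover deeper causal stacks.

\begin{lemma}\label{lem:poly}
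The predictions of linear transformers are exactly the functions $u(G)^\top x_{n+1}$ with $u$ in the set $\T$ of polynomial maps. If all targets satisfy $|f(x)|\le K'(1+\|x\|)$ for one constant $K'$, then $\T$ is dense among the square-integrable functions of $G$, for any $\sigma\ge0$.
\end{lemma}

\textbf{Loss Function.} We split the target into its linear part and a residual, and define
\[
w_f=\E_x[xf(x)],\qquad r_f(x)=f(x)-w_f^\top x,\qquad \alpha_f=\|w_f\|,\qquad \tau_f^2=\sigma^2+\E_x r_f(x)^2 .
\]
Since $r_f$ is orthogonal to linear functions, the pre-training loss is
\begin{equation}\label{eq:loss}
L(u)=\E\big(u(G)^\top x_{n+1}-y_{n+1}\big)^2=\E\tau_f^2+\E\|u(G)-w_f\|^2 .
\end{equation}
Our benchmark is ridge regression tuned for noise variance $\tau_f^2$:
\[
\lambda_f=d\tau_f^2/\alpha_f^2,\qquad \hat w_f=(S+\lambda_fI)^{-1}b,\qquad \Lr=\E\tau_f^2+\E\|\hat w_f-w_f\|^2,
\]
with $\hat w_f=0$ if $\alpha_f=0$. The only information about the task that this benchmark is given is the scalar $\lambda_f$.

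\textbf{Additional Notation.} Norms $\|\cdot\|_p$ and inner products of functions refer to $\N(0,I_d)$. The letters $C,c$ denote positive absolute constants. The notation $\Ot$ hides a factor $C'\log^{C'}(3n)$, where $C'$ depends only on $K,k,\sigma$. The letter $\xi$ denotes an independent standard Gaussian scalar or vector. We drop the subscript $f$ when it is clear.

\section{Main Result for Nonlinear Target Functions}\label{sec:main}

\begin{theorem}[Lower Bound at Every Depth]\label{thm:main}
Suppose \Cref{as} holds. For every measurable $u$, and in particular for every linear transformer,
\[
L(u)\ \ge\ \Lr+\frac12\,\E\|u(G)-\hat w_f\|^2-\Ot\Big(\frac1{n+d}\Big).
\]
\end{theorem}

We outline the proof here; the lemmas are proved in \Cref{app:main}. The starting point is that $G$ is unchanged when $(X,\y)$ is replaced by $(UX,U\y)$ for an orthogonal $U\in O(n)$. We show that for a random $U$, the mixed data look linear.

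We compare data sets by moving their labels only. If $(X,z)$ and $(X',z')$ are random elements of $\R^{m\times d}\times\R^m$ with $X,X'$ standard Gaussian, let
\[
\W\big((X,z),(X',z')\big)=\inf\big\{(\E\|z-z'\|^2)^{1/2}:\text{ couplings with }X=X'\big\}.
\]
We measure the size of a target by
\[
B_f=\sigma+\alpha_f+3\|r_f\|_{4+\log n},\qquad \Lambda_f=(B_f/\sigma)^8\log^2(3n)\ge1 .
\]
Each of $\alpha_f$, $\tau_f$ and $\|f\|_2$ is at most $B_f$. Since $\|r_f\|_p\le(1+\sqrt p)\|f\|_p$ for $p\ge2$, \Cref{as} makes every fixed moment of $B_f$ and $\Lambda_f$ equal to $\Ot(1)$.

\begin{lemma}[Mixing Linearizes the Target]\label{lem:mix}
Fix any $f$ with $B_f<\infty$, and let $U$ be uniform on $O(n)$ and independent of the data. Let $P_f$ be the law of $(UX,U\y)$, and let $Q_{w,\tau}$ be the law of $(X,Xw+\tau\xi)$. Then
\[
\W(P_f,Q_{w_f,\tau_f})^2\le C\sigma^2\Lambda_f\qquad\text{and}\qquad \KL(P_f\,\|\,Q_{w_f,\tau_f})\le C\Lambda_f .
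\]
\end{lemma}

\textbf{Proof Strategy for \Cref{lem:mix}.} We subtract the linear part and replace the residuals by Gaussian noise one at a time. At step $m$, we mix the current example with the $m-1$ examples that are already Gaussian. Two independent mixings of this example have a random correlation $q$, which is symmetric and of order $m^{-1/2}$. In the $\chi^2$ divergence, Hermite degree $j$ is weighted by $\E q^j$. Odd degrees vanish by symmetry, and degree two vanishes because the residual is uncorrelated with $x$. What remains has order $m^{-2}$. The next lemma makes this precise, allowing for a small correlation caused by truncating the residual.

\begin{lemma}\label{lem:row}
Let $a\ge1$ and $\psi:\R^d\to[-a,a]$, with $s=\|\psi\|_2<1$ and $\beta=\|\E x\psi(x)\|$. Let $V\in\R^{m\times(d+1)}$ have independent rows, one distributed as $(x,\psi(x)+\sqrt{1-s^2}\,\xi)$ and the others standard Gaussian. If $U$ is independent and uniform on $O(m)$ and $\Gamma$ is a standard Gaussian matrix, then
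\[
\W(UV,\Gamma)\le C\big(a^4/m+\beta/\sqrt m\big).
\]
\end{lemma}

The steps of size $1/m$ add up to $\log n$. Half of the label noise, held in reserve, then converts the transport bound into a KL bound.

To use \Cref{lem:mix}, we write $f=f_0\circ R$, where $f_0$ has the law of $f$ and $R$ is independent and uniform on $SO(d)$. \Cref{as} allows this. Given $f_0$, the numbers $\alpha,\tau,\lambda,B,\Lambda$ are fixed, and $w_f$ is uniform on the sphere of radius $\alpha$. The posterior in a linear Gaussian model is concentrated, so a change of $\Lambda$ in KL divergence barely moves its mean.

\begin{lemma}\label{lem:post}
Let $\mu=\E[w_f\mid G,f_0]$. Then $\E\big[\|\mu-\hat w_f\|^2\mid f_0\big]\le CB^2\Lambda/(n+d)$.
\end{lemma}

\begin{proof}[Proof of \Cref{thm:main}]
We may assume $L(u)<\infty$. Both $u(G)$ and $\hat w_f$ are functions of $(G,f_0)$. By \eqref{eq:loss} and the orthogonality property of conditional expectation,
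\[
L(u)-\Lr=\E\|u-\mu\|^2-\E\|\hat w_f-\mu\|^2\ge\tfrac12\E\|u-\hat w_f\|^2-2\E\|\hat w_f-\mu\|^2 .
\]
Now apply \Cref{lem:post} and $\E[B^2\Lambda]=\Ot(1)$.
\end{proof}

\section{Results on Tightness}\label{sec:tight}

The error term in \Cref{thm:main} cannot be improved by more than logarithmic factors when $n\ge d$.

\begin{proposition}\label{prop:rate}
Let $f(x)=\theta^\top x$ with $\theta$ uniform on the unit sphere, and let $\sigma=1$. For all $n\ge d$, we have $\inf_{u\in\T}L(u)\le\Lr-c/(n+d)$.
\end{proposition}

To evaluate the main term, define $\gamma_f=1-\frac{\lambda_f}{d}\E_X\tr(S+\lambda_fI)^{-1}$, with $\gamma_f=0$ if $\alpha_f=0$. Since $\E\tr S=nd$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
1-\gamma_f\ge(1+n/\lambda_f)^{-1}.
\end{equation}

\begin{lemma}\label{lem:ridge}
For each fixed $f$ with $\alpha>0$,
\[
\big|\E\|\hat w-w\|^2-\alpha^2(1-\gamma)\big|\le C\alpha^2\Lambda/\sqrt d,\qquad \E\big(w^\top\hat w/\alpha^2-\gamma\big)^2\le C\Lambda/d .
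\]
\end{lemma}

A transformer can estimate $\lambda_f$ from the prompt, which gives a matching upper bound.

\begin{theorem}[Optimal Loss with Unlimited Depth]\label{thm:limit}
Let $d\to\infty$ with $n/d\to\kappa\in(0,\infty)$, and suppose \Cref{as} holds with $K,k,\sigma$ fixed. Suppose $(\alpha_f,\tau_f)$ converges in law to a bounded random pair $(\alpha,\tau)$, and put $\rho=\alpha^2/(\alpha^2+\tau^2)$. Then both $\inf_{u\in\T}L(u)$ and $\Lr$ converge to
\[
\E\big[\tau^2+\alpha^2(1-\gamma(\kappa,\rho))\big],\qquad\text{where}\quad \gamma(\kappa,\rho)=\frac{2\kappa\rho}{1+\kappa\rho+\sqrt{(1+\kappa\rho)^2-4\kappa\rho^2}}.
\]
This limit is approached within any fixed $\varepsilon>0$ by single-head transformers of depth $O(1)$ and width $d+O(1)$. If $(\alpha,\tau)$ is deterministic, the loss of the best single step of GD converges to the same expression with $\kappa\rho/(1+\kappa\rho)$ in place of $\gamma(\kappa,\rho)$.
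\end{theorem}

The proofs are in \Cref{app:tight}. Together with \Cref{thm:main}, this shows that every asymptotically optimal sequence of transformers satisfies $\E\|u(G)-\hat w_f\|^2\to0$.

\textbf{Comparison with One Layer.} For deterministic $\rho>0$, depth multiplies the explained variance $\E y^2-L$ by
\[
\frac{2}{1+\sqrt{1-4\kappa\rho^2/(1+\kappa\rho)^2}}\ \le\ \frac2{1+\sqrt{1-\rho}},
\]
with equality at $\kappa=1/\rho$. Thus the more nonlinear the target is, the less depth can help.

\textbf{Comparison with Unrestricted Learners.} Take $f(x)=g(\theta^\top x)$ with $g(t)=t+|t|/2$ and $\theta$ uniform on the unit sphere, and let $n=2d$. Then $w_f=\theta$ and $\tau^2\ge1/4$. By \Cref{thm:main}, \Cref{lem:ridge} and \eqref{eq:jensen}, every linear transformer has $\E\|u-\theta\|^2\ge1/9-o(1)$, however small the fixed noise level $\sigma$ is. On the other hand, $g^{-1}$ is $2$-Lipschitz, so least squares on the labels $g^{-1}(y_i)$ has squared error at most $C\sigma^2$ with high probability. The lower bound is therefore a limit of the architecture and not of the data.

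\section{Results for Nonlinear Readouts}\label{sec:readout}

We now allow any measurable prediction $\Phi(G,x_{n+1})$, and write $L^*$ for the infimum of the loss. This covers a linear transformer followed by an arbitrary MLP. It also covers the variant of \citet{zhang} in which the query token serves as a key and value.

Let $\bar f$ be the average of $f\circ T$ over all $T\in SO(d)$ that fix $w_f$. It depends on $x$ only through $w_f^\top x$ and $\|x\|$. Let $c_j(f)$ be the squared norm of the component of $\bar f$ whose dependence on $x/\|x\|$ is a spherical harmonic of degree $j$.

\begin{theorem}[Lower Bound with Any Readout]\label{thm:readout}
Suppose \Cref{as} holds. Then, with the convention $0^0=1$,
\begin{align}
L^*&\ge\sigma^2+\E\|f-\bar f\|_2^2-\Ot(d^{-1/4}),\label{eq:ra}\\
L^*&\ge\sigma^2+\E\|f-\bar f\|_2^2+\E\sum_{j\ge0}c_j(f)(1-\gamma_f^{\,j})-\Ot(d^{-1/4}+nd^{-3/2}).\label{eq:rb}
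\end{align}
If $f$ is a uniformly random rotation of one fixed function, then \eqref{eq:rb} is an equality up to its error term.
\end{theorem}

The proof is in \Cref{app:readout}. A readout can thus fit a nonlinear function along the direction found by ridge regression. It cannot learn any of $f-\bar f$, even from $\exp(d^{c'})$ examples for a small $c'>0$. For example, $f(x)=(\theta^\top x)^2-1$ has $w_f=0$ and $\|\bar f\|_2^2=2/d$, so no readout improves on the prediction $0$ by more than $\Ot(d^{-1/4})$.

\section{Results for Noiseless Labels}\label{sec:noiseless}

Since the residual $r_f$ already acts like noise, one might expect \Cref{thm:main} to hold at $\sigma=0$. It does not, because the single entry $\|\y\|^2$ of $G$ can then encode all of the examples.

\begin{theorem}[Label Noise is Necessary]\label{thm:noiseless}
Let $\sigma=0$, $n\ge d$ and $\varepsilon>0$, and let $g:\R^d\to\R$ be measurable with at most linear growth. There is a function $f_0$ with $|f_0(x)-g(x)|\le\varepsilon(1+|e_1^\top x|)$ for all $x$, such that the following holds. If $f=\varsigma f_0\circ R$ for an independent uniform sign $\varsigma$ and rotation $R$, then some linear transformer has $\E\|u(G)-w_f\|^2\le\varepsilon$.
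\end{theorem}

The proof is in \Cref{app:noiseless}. For a concrete case, take $g(x)=\operatorname{sign}(e_1^\top x)$, $n=d$ and a small $\varepsilon$. The resulting family is symmetric under negation and satisfies \Cref{as} with absolute constants. It has $\alpha_f^2=2/\pi+O(\varepsilon)$ and $\|r_f\|_2^2=1-2/\pi+O(\varepsilon)$. For each fixed $\sigma>0$ and all large $d$, \Cref{thm:main}, \Cref{lem:ridge} and \eqref{eq:jensen} show that every transformer has
\[
\E\|u-w_f\|^2\ge\frac{\alpha_f^2\tau_f^2}{\alpha_f^2+\tau_f^2}-o(1)>0.2 .
\]
At $\sigma=0$, the same family can be learned with error $\varepsilon$.

\section{Conclusion}

With one layer, a rotation-invariant response distribution affects the optimal algorithm only through a learning rate. We have shown that with unlimited depth it acts, asymptotically, only through a ridge penalty, provided that the labels are noisy. The constants in \Cref{thm:main} grow polynomially in $1/\sigma$, and our noiseless counterexample is discontinuous. It remains open whether the theorem holds at $\sigma=0$ for Lipschitz targets, and whether the logarithms in \Cref{lem:mix} can be removed for bounded targets.

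\appendix

\section{Missing Proofs from Sections \ref{sec:setup} and \ref{sec:main}}\label{app:main}

We use the following standard facts.
\begin{itemize}
\item[(F1)] $\W^2$ is the average over $X$ of the squared $W_2$ distance between the conditional laws of the labels, and the infimum is attained \citep[Corollary 5.22]{villani}. Hence $\W$ satisfies the triangle inequality. Applying the inequality of \citet{talagrand} given $X$ yields $\W(V,\Gamma)^2\le2\KL(V\|\Gamma)\le2\chi^2(V\|\Gamma)$ for standard Gaussian $\Gamma$.
\item[(F2)] (Entropy inequality.) $\E_PZ\le\KL(P\|Q)+\log\E_Qe^Z$. Taking $Z$ linear shows that a law $P$ with mean $\mu$ has $\KL(P\|\N(\mu_0,\Sigma))\ge\frac12(\mu-\mu_0)^\top\Sigma^{-1}(\mu-\mu_0)$.
\item[(F3)] (Mehler's formula.) Let $H_l$ be the orthonormal Hermite polynomials and let $0\le s<1$. The density of $\N(st,1-s^2)$ relative to $\N(0,1)$ at $z$ is $\sum_ls^lH_l(t)H_l(z)$. In particular, $\sum_ls^lH_l(t)^2=(1-s^2)^{-1/2}e^{st^2/(1+s)}$.
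\item[(F4)] The events $\|X\|>\sqrt n+\sqrt d+t$ and $s_{\min}(X)<\sqrt n-\sqrt d-t$ each have probability at most $e^{-t^2/2}$ \citep{ds}.
\end{itemize}

\begin{proof}[Proof of \Cref{lem:poly}]
Suppose $z_i=Av_i$ for all $i$, where $A$ is a polynomial in the entries of $G$. One layer replaces $A$ by $A+\sum_{\text{heads}}W_VAGA^\top W_K^\top W_QA$. By induction, the prediction has the stated form.

Conversely, for any coordinates $p,q,r$, a single head can add any multiple of
\begin{equation}\label{eq:prim}
\Big(\sum_{j\le n}z_{j,p}z_{j,q}\Big)z_{i,r}
\end{equation}
to any coordinate of $z_i$. Writing into fresh coordinates, we can therefore multiply a coordinate of $x_i$ by any monomial in the entries of $G$. The output takes linear combinations of these products.

Under the growth condition, $\E e^{t\tr G}<\infty$ for some $t>0$. Polynomials are dense in $L^2$ of any measure on Euclidean space that has an exponential moment.
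\end{proof}

\begin{proof}[Proof of \Cref{lem:row}]
Resampling the one non-Gaussian label shows that $\W\le\sqrt2$. We may therefore assume $m\ge8a^4$. We may also assume $s>0$, since otherwise $V$ is Gaussian.

By (F3), the density of the special row relative to $\N(0,I_{d+1})$ is
\[
h(x,z)=\sum_{l\ge0}s^lH_l(\psi(x)/s)H_l(z).
\]
Let $\omega_j$ be the squared norm of the Hermite component of $h$ of total degree $j$. The terms of the sum have distinct degrees in $z$, and the $l$-th term contains only total degrees at least $l$. So for $0\le q\le1$,
\begin{equation}\label{eq:F}
F(q):=\sum_j\omega_jq^j\le\sum_l(qs^2)^l\,\E H_l(\psi/s)^2\le(1-q^2s^4)^{-1/2}e^{qa^2}.
\end{equation}
In particular, $h\in L^2$. We have $\omega_0=1$. The second-moment matrix of the row differs from the identity only in the block $\E x\psi(x)$, so $\omega_2=\beta^2$.

The density of $UV$ relative to $\Gamma$, at a matrix $A$, is $\E_uh(A^\top u)$ with $u$ uniform on the unit sphere of $\R^m$. Let $u'$ be an independent copy of $u$, and set $q=u^\top u'$. Given $u,u'$, the vectors $\Gamma^\top u$ and $\Gamma^\top u'$ are standard Gaussians with correlation $q$. Since $q$ is symmetric and $\E q^2=1/m$,
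\[
\chi^2(UV\|\Gamma)=\E\big[h(\Gamma^\top u)h(\Gamma^\top u')\big]-1=\sum_{j\ge1}\omega_j\E q^j\le\frac{\beta^2}m+\E\sum_{j\ge4}\omega_j|q|^j .
\]
Put $q_0=1/(2a^2)$, so that $F(q_0)\le2$. By \eqref{eq:F},
\[
\sum_{j\ge4}\omega_j|q|^j\le(q/q_0)^4F(\max\{|q|,q_0\})\le32a^8q^4(1-q^2)^{-1/2}e^{|q|a^2}.
\]
The density of $q$ is at most $\sqrt m(1-q^2)^{(m-3)/2}$. Because $m\ge8a^4$, we have $(1-q^2)^{(m-4)/2}\le e^{-mq^2/4}$ and $a^2\le\sqrt m$. Substituting $t=q\sqrt m$ gives
\[
\E\sum_{j\ge4}\omega_j|q|^j\le\frac{32a^8}{m^2}\int_\R t^4e^{|t|-t^2/4}\,dt\le\frac{Ca^8}{m^2}.
\]
The lemma now follows from (F1).
\end{proof}

\begin{proof}[Proof of \Cref{lem:mix}]
\textbf{Replacing the rows.} Take $\psi$ as in \Cref{lem:row}. Let $V^{(m)}$ have $n$ independent rows, of which the first $m$ are standard Gaussian and the rest are distributed as the special row. The distance $\W$ does not increase if we append the same independent rows to both matrices. Nor does it increase if we multiply both on the left by the same independent orthogonal matrix.

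If $U_m$ is independent and uniform on $O(m)$, then $U\operatorname{diag}(U_m,I)$ has the law of $U$. Hence \Cref{lem:row}, applied to the first $m$ rows of $V^{(m-1)}$, bounds $\W(UV^{(m-1)},UV^{(m)})$. Summing over $m$,
\begin{equation}\label{eq:sum}
\W(UV^{(0)},\Gamma)\le C\big(a^4\log(3n)+\beta\sqrt n\big).
\end{equation}

\textbf{Truncation.} Let $\tilde r=r\mathbf 1\{|r|\le B\}$ and $t=\|r-\tilde r\|_2$. With $p=4+\log n$, we have $t^2\le B^2(\|r\|_p/B)^p\le B^2/n$. Split the noise vector as $\epsilon'+\epsilon''$, with independent parts of covariance $\frac{\sigma^2}2I$. Define
\[
\nu^2=\|\tilde r\|_2^2+\sigma^2/2,\qquad \nu_0^2=\nu^2+t^2=\tau^2-\sigma^2/2 .
\]
Apply \eqref{eq:sum} with $\psi=\tilde r/\nu$ and $a=B/\nu\ge1$, and multiply the labels by $\nu$. Since $\E xr(x)=0$, we have $\beta\le t/\nu$. Replacing $\tilde r$ by $r$ costs at most $t\sqrt n$ in $\W$, and so does replacing $\nu\xi$ by $\nu_0\xi$. Therefore
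\[
\W\big((UX,U(r(X)+\epsilon')),\,(X,\nu_0\xi)\big)\le C\big(B^4\nu^{-3}\log(3n)+t\sqrt n\big)\le C\sigma\sqrt\Lambda .
\]

\textbf{Smoothing.} Take an optimal coupling, with common covariate matrix $Z$ and labels $z,z'$. The vector $U\epsilon''$ has law $\N(0,\frac{\sigma^2}2I)$ and is independent of $(U,X,\epsilon')$. Add $Zw$ and a common independent $\N(0,\frac{\sigma^2}2I)$ vector to both label vectors. This couples $P_f$ with $Q_{w,\tau}$ and proves the first bound.

Given $(Z,z,z')$, the two resulting label distributions are Gaussians with KL divergence $\|z-z'\|^2/\sigma^2$. Joint convexity of KL divergence proves the second bound.
\end{proof}

\begin{proof}[Proof of \Cref{lem:post}]
We condition on $f_0$ throughout. If $\alpha=0$, then $\mu=\hat w=0$, so assume $\alpha>0$. To compare the spherical law of $w$ with a Gaussian, we thicken it slightly. Let $\eta=\frac12(d+n\alpha^2/\tau^2)^{-1/2}$, let $\zeta$ be independent and uniform on $[1-\eta,1+\eta]$, and set $\tilde w=\zeta w$. Let $P$ be the law of $(\tilde w,UX,U\y)$. Let $Q$ be the law under which $\tilde w\sim\N(0,\frac{\alpha^2}dI)$ and the data are then drawn from $Q_{\tilde w,\tau}$.

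\textbf{The priors.} Both laws of $\tilde w$ are rotation invariant, so it suffices to compare the laws of $\|\tilde w\|/\alpha$. Under $Q$, its density is proportional to $t^{d-1}e^{-dt^2/2}$. By Stirling's formula, this density is at least $c\sqrt d$ when $|t-1|\le1/(2\sqrt d)$. The divergence between the priors is thus at most $\log(C/(\eta\sqrt d))\le C\Lambda$.

\textbf{The likelihoods.} Fix $f$ and $\zeta$. Since $\E X^\top(\y-Xw)=0$,
\begin{align*}
\KL(P_f\|Q_{\tilde w,\tau})&=\KL(P_f\|Q_{w,\tau})+\frac{\E\|\y-X\tilde w\|^2-\E\|\y-Xw\|^2}{2\tau^2}\\
&=\KL(P_f\|Q_{w,\tau})+\frac{n\|\tilde w-w\|^2}{2\tau^2}\ \le\ C\Lambda+\frac18 .
\end{align*}
By convexity and the chain rule, $\KL(P\|Q)\le C\Lambda$.

\textbf{The posteriors.} Under $Q$, the law of $\tilde w$ given $G$ is $\N(\hat w,\tau^2(S+\lambda I)^{-1})$. Data processing and the chain rule give
\begin{equation}\label{eq:postkl}
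\E_P\,\KL\big(P_{\tilde w\mid G}\,\big\|\,\N(\hat w,\tau^2(S+\lambda I)^{-1})\big)\le C\Lambda .
\end{equation}
Since $\E\zeta=1$, the mean of $P_{\tilde w\mid G}$ is $\mu$. Writing $\Delta=\mu-\hat w$, we obtain from (F2) that
\[
\E\,\Delta^\top(S+\lambda I)\Delta\le C\tau^2\Lambda .
\]
In particular $\E\|\Delta\|^2\le C\alpha^2\Lambda/d$, which proves the lemma when $n\le16d$.

Now let $n>16d$. The event $S\succeq\frac n4I$ contributes at most $C\tau^2\Lambda/n$ to $\E\|\Delta\|^2$. By (F4), its complement has probability at most $e^{-n/32}$. We always have
\begin{equation}\label{eq:op}
\|(S+\lambda I)^{-1}X^\top\|\le1/(2\sqrt\lambda),
\end{equation}
so $\|\Delta\|\le2\alpha+\|\y-Xw\|/(2\sqrt\lambda)$. Using $\|r\|_4\le B$ and $1/\lambda\le\Lambda$, we get $(\E\|\Delta\|^4)^{1/2}\le CnB^2\Lambda$. By Cauchy--Schwarz, the complement contributes at most $CnB^2\Lambda e^{-n/64}\le CB^2\Lambda/n$.
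\end{proof}

\section{Missing Proofs from Section \ref{sec:tight}}\label{app:tight}

\begin{proof}[Proof of \Cref{prop:rate}]
Here $\lambda=d$. Let $\phi=(\|\y\|^2/n-2)\,b/n$. By \Cref{lem:poly} and Cauchy--Schwarz,
\[
\Lr-\inf_{\T}L=\E\|\E[w\mid G]-\hat w\|^2\ge\frac{(\E(w-\hat w)^\top\phi)^2}{\E\|\phi\|^2}.
\]
The $y_i$ are i.i.d.\ $\N(0,2)$, and $\E\|b/n\|^4\le C$ by (F4). Hence $\E\|\phi\|^2\le C/n$.

For the numerator, keep the maps $\hat w$ and $\phi$ fixed, and let $q(t)$ be the value of $\E(w-\hat w)^\top\phi$ when $w=\sqrt t\,\theta$. The integrand has degree four in $w$, and $\theta$ is symmetric. So $q$ is a quadratic polynomial, and its leading coefficient is
\[
q_2=\frac d{n^2}\E\big[\theta^\top S\theta\cdot\theta^\top S(S+dI)^{-1}\theta\big]\ge\frac d{n^2}\E\frac{(\theta^\top S\theta)^2}{\|S\|+d}\ge\frac d{\E\|S\|+d}\ge\frac{cd}n .
\]
The last two steps use Cauchy--Schwarz and (F4). If $t\sim\chi_d^2/d$, then $w$ is Gaussian and $\hat w$ is its posterior mean. Thus $0=\E q(t)=q(1)+2q_2/d$. This gives $|q(1)|\ge c/n$, and the claim follows.
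\end{proof}

\begin{proof}[Proof of \Cref{lem:ridge}]
Let $\hat w^{\rm lin}=(S+\lambda I)^{-1}X^\top(Xw+\tau\xi)$. Since $\hat w$ depends only on $G$, \Cref{lem:mix} and \eqref{eq:op} give a coupling with
\[
\E\|\hat w-\hat w^{\rm lin}\|^2\le C\sigma^2\Lambda/\lambda\le C\alpha^2\Lambda/d .
\]
By the triangle inequality in $L^2$, it remains to study $\hat w^{\rm lin}$. Rotation invariance of $S$ gives
\[
\E\|\hat w^{\rm lin}-w\|^2=\E\tr\Big[\Big(\frac{\lambda^2\alpha^2}dI+\tau^2S\Big)(S+\lambda I)^{-2}\Big]=\tau^2\E\tr(S+\lambda I)^{-1}=\alpha^2(1-\gamma),
\]
which proves the first bound. Next, let $\theta=w/\alpha$ and $v=(S+\lambda I)^{-1}\theta$. Then
\[
w^\top\hat w^{\rm lin}/\alpha^2=(1-\lambda\theta^\top v)+(\tau/\alpha)(Xv)^\top\xi .
\]
By \eqref{eq:op}, the second term has second moment at most $1/(4d)$. The first term has mean $\gamma$. Its gradient in $X$ is $2\lambda Xvv^\top$, which has Frobenius norm at most $\lambda^{-1/2}$. By the Gaussian Poincar\'e inequality, its variance is at most $1/\lambda\le\Lambda/d$.
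\end{proof}

\begin{proof}[Proof of \Cref{thm:limit}]
By \Cref{as} and (F4), each fixed moment of $\alpha_f$, $\tau_f$, $\|S\|/d$, $\|\y\|^2/n$ and $\|b\|/d$ is bounded uniformly in $d$. This justifies passing to the limit in the expectations below.

\textbf{The limit.} Fix $\ell>0$. By the Marchenko--Pastur law, $\frac1d\E\tr(S/d+\ell I)^{-1}$ converges to the positive solution $m$ of $1/m=\ell+\kappa/(1+m)$. With $\ell=1/\rho-1$ and $\gamma=1-\ell m$, this equation becomes $\gamma^2-(\kappa+1/\rho)\gamma+\kappa=0$. Its root in $[0,1]$ is $\gamma(\kappa,\rho)$. For each $n,d$, the number $\gamma_f$ is a monotone function of $\alpha_f^2/(\alpha_f^2+\tau_f^2)$, so the convergence is locally uniform on $[0,1)$. \Cref{lem:ridge} now gives the limit of $\Lr$, and \Cref{thm:main} gives the lower bound on $\inf_\T L$.

\textbf{Estimating the penalty.} Let $v_f=\alpha_f^2+\tau_f^2$, and define
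\[
M=\|\y\|^2/n,\qquad A=\|b\|^2/n^2-(d/n)M .
\]
Under $Q_{w_f,\tau_f}$, the labels are i.i.d.\ $\N(0,v_f)$. Given the labels, $b/n$ is Gaussian with mean $Mw_f/v_f$ and covariance $\frac Mn(I-w_fw_f^\top/v_f)$. Hence $(A,M)-(\alpha_f^2,v_f)\to0$ in probability. The coupling in \Cref{lem:mix} moves the label vector by only $\Ot(1)$ in $L^2$, so the same holds for the true data.

\textbf{The construction.} Define the continuous function $\varphi(t,a,v)=a_+/(a_+t+\max\{v-a,\sigma^2\})$ for $t\ge0$. Then $\hat w_f=\varphi(S/d,\alpha_f^2,v_f)\,b/d$, with $\varphi$ applied to the eigenvalues. Choose $T$ larger than both $(1+\sqrt\kappa)^2$ and the essential supremum of $\alpha^2+\tau^2$. Choose a polynomial $p$ within $\varepsilon$ of $\varphi$ on $[0,T]\times[-T,T]^2$, and set
\[
u(G)=p(S/d,A,M)\,b/d .
\]
With probability tending to one, $\|u-\hat w_f\|\le2\varepsilon\|b\|/d$. Both vectors have bounded fourth moments. Hence $\limsup\E\|u-\hat w_f\|^2=O(\varepsilon^2)$, and so $\limsup(L(u)-\Lr)\le O(\varepsilon)$.

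For any coordinate $r$, one head can write $(\sum_jz_{j,r}x_j)^\top x_i$ into a fresh coordinate. Starting from the label coordinate and iterating, we obtain $(S^lb)^\top x_i$ for $l=0,1,\dots$. The operation \eqref{eq:prim} multiplies any coordinate by $\sum_jy_j^2=\|\y\|^2$ or by $\sum_jy_j\,b^\top x_j=\|b\|^2$. Thus $u$ needs a number of layers and extra coordinates that depends only on the degree of $p$.

\textbf{One step of GD.} We have $\E y^2-\min_\eta L(\eta b)=(n\E\alpha_f^2)^2/\E\|b\|^2$. For deterministic $(\alpha,\tau)$, the limit of $(A,M)$ gives $\E\|b\|^2/n^2\to\alpha^2+(\alpha^2+\tau^2)/\kappa$. The explained variance therefore tends to $\alpha^2\kappa\rho/(1+\kappa\rho)$.
\end{proof}

\section{Missing Proofs from Section \ref{sec:readout}}\label{app:readout}

\begin{proof}[Proof of \Cref{thm:readout}]
We may assume $d\ge16$. Revealing $f_0$ to the predictor can only decrease the optimal loss, and it changes nothing if $f_0$ is deterministic. So we condition on $f_0$. The optimal loss is then
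\[
\sigma^2+\|f\|_2^2-\E\|\E[f\mid G]\|_2^2,\qquad\text{where}\quad\|f\|_2^2=\|f-\bar f\|_2^2+\sum_jc_j .
\]
We will prove that
\begin{align}
\Big|\E\|\E[f\mid G]\|_2^2-\E\|\E[\bar f\mid G]\|_2^2\Big|&\le CB^2\Lambda\,d^{-1/4},\label{eq:s1}\\
\Big|\E\|\E[\bar f\mid G]\|_2^2-\sum_jc_j\gamma^j\Big|&\le CB^2(1+n/\lambda)\sqrt{\Lambda/d}.\label{eq:s2}
\end{align}
After averaging over $f_0$, \eqref{eq:s1} and Jensen's inequality give \eqref{eq:ra}. Since $1/\lambda\le\Lambda/d$, the two bounds together give \eqref{eq:rb} and its converse.

\textbf{Proof of \eqref{eq:s1}.} Let $\psi(G)=\E[f+\bar f\mid G]$, in a version whose norm is at most $2B$ everywhere. The difference in \eqref{eq:s1} equals $2B^2\E Z$, where $Z=\langle f-\bar f,\psi(G)\rangle/(2B^2)$.

Let $P$ be the true law of $(R,G)$. Let $Q$ be the law under which $R$ is uniform and the data come from $Q_{w_f,\tau}$. By \Cref{lem:mix}, $\KL(P\|Q)\le C\Lambda$. The stabilizer of $w_f$ is a copy of $SO(D)$, with $D\in\{d-1,d\}$. Under $Q$, given $(w_f,G)$, the function $f-\bar f$ has the law of $\phi\circ T$. Here $T$ is uniform on the stabilizer, and $\phi$ is a fixed function whose average over the stabilizer is zero.

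Expand in spherical harmonics of the $D$ coordinates on which $T$ acts. Let $J=\lceil d^{1/4}\rceil$, and split $Z=Z_{\le}+Z_{>}$ according to whether the degree is at most $J$. Both parts lie in $[-1,1]$.

Harmonics of degree $j$ can be identified with traceless symmetric tensors, and $\|T^{\otimes j}-T'^{\otimes j}\|\le j\|T-T'\|$. So $Z_\le$ is a mean-zero, $J$-Lipschitz function of $T$ in the Frobenius norm. Any such function on $SO(D)$ satisfies $\E e^{tZ_\le}\le e^{Ct^2J^2/D}$ for all real $t$ \citep[Section 5.3]{meckes}. Optimizing over $t$ in (F2) gives
\[
|\E_PZ_\le|\le CJ\sqrt{\Lambda/d}.
\]

The spaces of harmonics are inequivalent, absolutely irreducible representations, and their dimension increases with the degree. In degree $J$ the dimension is at least $\binom DJ\ge2^J$, because multilinear monomials are harmonic. Schur orthogonality therefore gives $\E_QZ_>^2\le2^{-J}$. By convexity, $e^{J|Z_>|/4}\le1+e^{J/4}|Z_>|$, so $\E_Qe^{J|Z_>|/4}\le2$. Then (F2) gives $\E_P|Z_>|\le C\Lambda/J$. Adding the two bounds proves \eqref{eq:s1}.

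\textbf{Proof of \eqref{eq:s2}.} If $\alpha=0$, then $\bar f$ is a fixed radial function and the left side is zero. Otherwise let $\theta=w_f/\alpha$, and recall $\tilde w$ from the proof of \Cref{lem:post}. Given $G$, let $(\theta',\tilde w')$ be an independent copy of $(\theta,\tilde w)$. The Funk--Hecke formula and Laplace's integral formula \citep[Chapter 2]{atkinson} give
\[
\E\|\E[\bar f\mid G]\|_2^2=\sum_jc_j\,\E P_j(\theta^\top\theta'),\qquad P_j(t)=\E\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^j .
\]
Here $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$, and $\omega$ is a coordinate of a uniform unit vector in $\R^{d-1}$.

Under the Gaussian law in \eqref{eq:postkl}, every unit linear functional has variance at most $\tau^2/\lambda=\alpha^2/d$. Apply (F2), given $(G,\theta)$, to $d(\theta^\top(\tilde w'-\hat w))^2/(4\alpha^2)$. Since $\E e^{\xi^2/4}=\sqrt2$, we obtain
\[
\E\big(\theta^\top(\tilde w'-\hat w)\big)^2\le C\alpha^2\Lambda/d .
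\]
Also $\|\tilde w'-\alpha\theta'\|\le\alpha/\sqrt d$. Together with \Cref{lem:ridge}, this shows that $t=\theta^\top\theta'$ satisfies $\E(t-\gamma)^2\le C\Lambda/d$.

Hence $z=t+\mathrm i\sqrt{1-t^2}\,\omega$ satisfies $|z|\le1$ and $\E|z-\gamma|\le C\sqrt{\Lambda/d}$. For every $j$, by \eqref{eq:jensen},
\[
|z^j-\gamma^j|\le|z-\gamma|\sum_{l<j}\gamma^l\le(1+n/\lambda)|z-\gamma| .
\]
Since $\sum_jc_j\le B^2$, this proves \eqref{eq:s2}.
\end{proof}

\section{Missing Proofs from Section \ref{sec:noiseless}}\label{app:noiseless}

\begin{proof}[Proof of \Cref{thm:noiseless}]
Define the $d\times d$ matrix $\mathcal K(G)=[b,Sb,\dots,S^{d-1}b]$. For the target $g_t(x)=g(x)+te_1^\top x$, the determinant of $\mathcal K(G)$ is a polynomial in $t$. Its leading coefficient is $\det[Se_1,\dots,S^de_1]$. This is almost surely nonzero, because $S$ has distinct positive eigenvalues and no eigenvector orthogonal to $e_1$. By Fubini's theorem, we can fix $t\in(0,\varepsilon)$ such that $\mathcal K(G)$ is almost surely invertible for the target $g_t$.

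\textbf{Encoding.} Let $A_1,A_2,\dots$ list the boxes in $\R^d$ with rational corners, and let $N=n+2$. With $\operatorname{sign}(0)=1$, define
\[
f_J(x)=\operatorname{sign}(g_t(x))\,N^{-J/2}\Big(\lfloor N^Jg_t(x)^2\rfloor+\sum_{j\ge1}\mathbf 1\{x\in A_j\}N^{-j}\Big)^{1/2}.
\]
Then $|f_J^2-g_t^2|\le N^{-J}$, and so $|f_J-g_t|\le N^{-J/2}$.

\textbf{Decoding.} Let $f=\varsigma f_J\circ R$ and $x_i'=Rx_i$. The fractional part of $N^J\|\y\|^2$ is $\sum_jm_jN^{-j}$, where $m_j=\#\{i\le n:x_i'\in A_j\}\le N-2$. Its digits in base $N$ are therefore the counts $m_j$. These counts determine the empirical measure of the $x_i'$ measurably. Consequently $G$ determines the Gram matrix $G'$ of the vectors $(x_i',f_J(x_i'))$.

The blocks of $G'$ are $S'=RSR^\top$ and $b'=\varsigma Rb$, so $\mathcal K(G')=\varsigma R\,\mathcal K(G)$. Whenever these matrices are invertible,
\[
w_f=\varsigma R^\top w_{f_J}=\big(\mathcal K(G')\mathcal K(G)^{-1}\big)^\top w_{f_J}.
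\]
Let $u_J(G)$ be the right side in this case, and $0$ otherwise. The $x_i'$ are i.i.d.\ standard Gaussian and $f_J\to g_t$ uniformly, so $\mathcal K(G')$ is invertible with probability tending to one as $J\to\infty$. Since $\|w_{f_J}\|$ stays bounded, $\E\|u_J-w_f\|^2\to0$. Take $f_0=f_J$ for a large $J$, and approximate $u_J$ by a transformer using \Cref{lem:poly}.
\end{proof}

\end{document}
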